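\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dags}{\mathbb{D}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\setlist[enumerate,1]{label=(\alph*)}

\title{Exact recovery of generalized linear DAGs with continuous optimization,\\ and the sharp sample size for logistic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global minimizers of a differentiable program for learning directed acyclic graphs with generalized linear conditionals. Deng, Lee and Aragam proved that these minimizers find a correct topological order on $p$ nodes from about $p^4$ samples, provided that wrong orders are separated by a fixed likelihood gap. We prove that they recover the graph exactly and equal the maximum likelihood estimator computed on the correct graph. For a graph of bounded degree with $s_0$ edges of constant strength, about $s_0\log p$ samples suffice in Poisson and binomial models, with no gap assumption. In the logistic model about $s_0^2\nu^{-2}\log p$ samples suffice, where $\nu$ is an explicit margin that is positive for almost all weights. The logistic rate is sharp in $s_0$, $\nu$ and $p$: below it, there are graphs on which penalized likelihood fails for every concave penalty and every tuning.
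\end{abstract}

\noindent\textbf{Keywords:} causal discovery; continuous optimization; generalized linear models; oracle property; sample complexity

\section{Introduction}

Smooth acyclicity constraints \citep{zheng} turn the search for a directed acyclic graph (DAG) into a continuous optimization problem. Their statistical theory outside the linear Gaussian model is recent. \citet{dla}, henceforth DLA, gave finite-sample guarantees for GLM-DAGs, in which each node follows a canonical generalized linear model given its parents. Their main theorem needs a sample size of order $p^4$, however sparse the graph. It assumes a fixed likelihood gap between right and wrong orders, and it recovers an order but not the edge set. This paper improves the theorem in each of these respects, and determines the sample size that the program needs for sparse logistic DAGs.

\paragraph{Overview.}
We observe $n$ independent copies of a vector $X\in\R^p$ from a GLM-DAG whose coefficient matrix $B^0$ has $s_0$ edges. The estimator is any global minimizer of
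\begin{equation}\label{eq:program}
 \min_{B\in\R^{p\times p}}\ L_n(B):=\ell_n(B)+\rho_{\lambda,\delta}(B)\qquad\text{subject to}\quad h(B)=0,
\end{equation}
where $\ell_n$ is the negative log-likelihood, $\rho_{\lambda,\delta}$ is a concave penalty, and $h$ vanishes exactly on acyclic matrices. Let $\tau$ be the minimal edge weight. Theorem 2 of DLA assumes regularity of the working models for all $p!$ orders, a gap $g_{\rm gap}\ge g_*>0$, and
\begin{equation}\label{eq:dla}
 n\gtrsim p^4\log^{2s-1}n,\qquad n\gtrsim p^4\tau^{-2}\log^s(np),
\end{equation}
with $s=1$ for bounded responses and $s=3$ otherwise. It concludes that every minimizer follows the order of a sparsest representation and has squared Frobenius error $O(p^2\log^s(np)/n)$.

\paragraph{Contributions.}
\begin{enumerate}
\item Under weaker regularity conditions, every global minimizer is exactly an oracle maximum likelihood estimator (Theorem~\ref{thm:main}). It has the correct edges and signs, and squared error $O(s_0\log(np)/n)$. Every model treated by DLA's theorem is covered (Corollary~\ref{cor:dla}).
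\item We derive the separation between orders from the edge weights (Theorem~\ref{thm:ident}). For responses with at least three values, the factor $p^4$ in \eqref{eq:dla} then becomes $s_0$ at bounded degree. For logistic DAGs of bounded degree it becomes $s_0^2$ (Corollary~\ref{cor:rates}). Neither result assumes a gap, and both allow $p\gg n$.
\item The logistic rate $s_0^2\nu^{-2}\log p$ cannot be improved by any concave penalty, even with data-dependent tuning (Theorem~\ref{thm:lower}). A wrong order can save a constant fraction of the edges and spend part of the saving on imitating an intercept.
\end{enumerate}

\paragraph{Notation.}
Throughout, $n,p\ge2$ and $\Lambda=\log(np)$. We write $B_{\cdot j}$ for a column, $\norm{\cdot}_0$ for the number of nonzero entries, and $\R^S$ for the vectors supported on $S$. Positive constants $c,C$ may change from line to line. They depend only on the response family and on the fixed constants in the assumptions. In a hypothesis, $C$ is sufficiently large and $c$ sufficiently small.

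\subsection{Related work}

\paragraph{GLM-DAGs.}
Identifiability is known for equal-variance Gaussian models \citep{peters}, for quadratic variance families such as the Poisson and the binomial with at least two trials \citep{parkraskutti}, and for continuous GLM-DAGs \citep{ye}. \citet{song} treat nonlinear canonical parameters, with at least three values for each count variable. Our Theorem~\ref{thm:ident}(a) is a quantitative form of the overdispersion argument of \citet{parkraskutti}; see also \citet{shaked}. For Poisson and Gaussian DAGs of bounded degree, specialized sequential algorithms need only polylogarithmically many samples \citep{parkpark,shin}. Our results concern the global program \eqref{eq:program} and do not improve on those algorithms.

\paragraph{Global and differentiable structure learning.}
\citet{vdg} and \citet{aaz} analyze global optimizers of penalized Gaussian scores in high dimensions, under signal or separation conditions across orders. \citet{ye} prove consistency of a group lasso score for identifiable GLM-DAGs with fixed $p$. Differentiable programs were developed by \citet{zheng} and \citet{bello}, and the penalty used here comes from \citet{deng24}, after \citet{zhang}. \citet{jin} show that the $\ell_1$ penalty can be inconsistent. The closest work is DLA, whose model and program we keep.

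\section{Model assumptions and identifiability}

\subsection{Model}

Let $q$ be a nondegenerate probability measure on $\R$, and put
\[
 A(\eta)=\log\int e^{\eta y}q(dy),\qquad \varphi(y,\eta)=A(\eta)-y\eta .
\]
Normalizing $q$ so that $A(0)=0$ changes the loss only by a constant. Let $P_\eta$ have $q$-density $e^{-\varphi(\cdot,\eta)}$. The model is \emph{binary} if $q$ has two support points. It is \emph{logistic} if $q$ is uniform on $\{0,1\}$, so that $A(\eta)=\log\{(1+e^\eta)/2\}$.

Let $\Dags$ be the set of $p\times p$ matrices whose graph, with $k\to j$ when $B_{kj}\ne0$, is acyclic. We write $B\sim\pi$ if $\pi$ is a topological order of this graph. Each $B\in\Dags$ defines the density
\[
 f_B(x)=\exp\Big\{-\sum_{j}\varphi(x_j,x^\top B_{\cdot j})\Big\}
\]
with respect to $q^{\otimes p}$. As in DLA, there are no intercepts. Given independent observations $x_1,\dots,x_n$ from $f_{B^0}$, set
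\[
 \ell_{j,n}(b)=\frac1n\sum_{i}\varphi(x_{ij},x_i^\top b),\qquad \ell_n(B)=\sum_j\ell_{j,n}(B_{\cdot j}),
\]
and let $\ell_j$ and $\ell$ be their expectations.

\subsection{Sparsity and equivalence classes}

Let $\Eq$ be the set of $B\in\Dags$ that give the same distribution as $B^0$, and $\Eq_{\min}$ its members with fewest edges. We take $B^0\in\Eq_{\min}$ and assume $s_0=\norm{B^0}_0\ge1$. (For the empty graph, Lemmas~\ref{lem:lik} and~\ref{lem:count} give $\widehat B=0$ directly.) An order is \emph{compatible} if some member of $\Eq$ follows it. Since all densities are positive, that member is unique, and the $j$th column of a member is determined by $j$ and its support.

Let $\tau$ be the smallest absolute edge weight and $d$ the largest in-degree in $\Eq$. Let $N\le p2^p$ be the number of distinct pairs $(j,B_{\cdot j})$ with $B\in\Eq$, and put $\Lambda_N=\log(npN)$. If $\Eq=\{B^0\}$, then $\Lambda_N\le2\Lambda$.

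\subsection{Identifiability over topological orders}

Our regularity conditions concern only correctly specified regressions.
\begin{enumerate}[label=(B\arabic*)]
\item One of the following holds, for a fixed $C_0$.
\begin{enumerate}[label=(\alph*)]
\item \emph{Bounded case:} $q$ is supported in $[-C_0,C_0]$, and $|X^\top B_{\cdot j}|\le C_0$ almost surely for all $B\in\Eq$ and all $j$.
\item \emph{Poisson case:} $A(\eta)=e^\eta-1$ and $B^0\le0$ entrywise.
\item \emph{Gaussian case:} $A(\eta)=\eta^2/2$ and $\max_j\Var(X_j)\le C_0$.
\end{enumerate}
\item There is a fixed $\kappa>0$ such that $\E[A''(X^\top B_{\cdot j})X_SX_S^\top]\succeq\kappa I$ whenever $B\in\Eq$, $B\sim\pi$, and $S$ is the set of predecessors of $j$ in $\pi$.
\end{enumerate}
We call the triples $(j,B_{\cdot j},S)$ in (B2) \emph{admissible}. Set $K=1$ in case (a) and $K=\Lambda$ in cases (b) and (c). The support of $X$ is a product set, so in case (a) we have $\norm{B_{\cdot j}}_1\le C$ on $\Eq$, and hence $d\le C/\tau$.

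\begin{remark}[Comparison of assumptions]\label{rem:assum}
Let $\widetilde B(\pi)$ minimize $\ell$ over $B\sim\pi$. Conditions (A1)--(A2) of DLA impose the bounds in (B2) and, for bounded responses, in (B1)(a), on $\widetilde B(\pi)$ for \emph{every} order. They also bound the covariance of $X$, which gives (B1)(c).

In the Poisson case they require $\P(\exp(X^\top B^0_{\cdot j})>u)\le ep\,e^{-u/C}$ for all $u\ge0$, and this forces $B^0\le0$. Otherwise, let $j$ be the first node in a true order with an incoming weight $B^0_{kj}=b>0$. All earlier nodes have conditional mean at most one. With probability at least $e^{-p}/t!$, we have $X_k=t$ while all other predecessors of $j$ vanish, and then $\exp(X^\top B^0_{\cdot j})=e^{bt}$. For large $t$ this violates the tail bound. Thus (A1)--(A2) imply (B1)--(B2).
\end{remark}

Write $H^2(B)=1-\int\sqrt{f_Bf_{B^0}}\,dq^{\otimes p}$ for the squared Hellinger distance. The gap used by DLA and the one used here are
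\[
 g_{\rm gap}=\inf_{B}\{\ell(B)-\ell(B^0)\},\qquad \gamma=\inf_{B:\,\norm B_0\le2s_0}H^2(B),
\]
where both infima run over matrices that follow some incompatible order, and $\inf\varnothing=\infty$.

Two explicit quantities control $\gamma$. Call an edge $k\to j$ of $B^0$ \emph{essential} if it is the only directed path from $k$ to $j$. With $\mathrm{CH}(j)$ the set of children of $j$, define
\[
 \beta=\min_{k\to j\text{ essential}}|B^0_{kj}|\ \ge\tau,\qquad
 \nu=\min_j\ \min_{\varnothing\ne F\subseteq\mathrm{CH}(j)}\Big|\sum_{k\in F}A(B^0_{jk})\Big| .
\]
In the logistic model, the margin $\nu$ is positive for Lebesgue-almost all weights on any graph. If the weights are bounded and those leaving each node share a sign, then $\nu\asymp\tau$.

\begin{theorem}[Identifiability]\label{thm:ident}\leavevmode
\begin{enumerate}
\item If the model is not binary and (B1)--(B2) hold, then $\Eq=\{B^0\}$, $\gamma\ge c\beta^4$ and $g_{\rm gap}\le C\beta^2$.
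\item Suppose the model is logistic, every node has at most $D$ neighbors, $\norm{B^0}_{\max}\le C_0$ and $\nu>0$. Then $\Eq=\{B^0\}$, $\tau\ge\nu$, conditions (B1)--(B2) hold, and $\gamma\ge c\nu^2/s_0$. All constants depend only on $D$ and $C_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[The logistic gap is not fixed]\label{rem:gap}
Consider a logistic DAG with one edge and $p-2$ isolated nodes. Reversing the edge requires two intercepts. Each can be replaced by a multiple of the average of the isolated nodes, at a Kullback--Leibler cost of $O(1/p)$, as computed in Appendix~\ref{app:lower}. Hence $g_{\rm gap}=O(1/p)$, and the hypothesis $g_{\rm gap}\ge g_*$ fails for large $p$ even in this example. Theorem~\ref{thm:ident}(b) still applies.
\end{remark}

\section{Estimation}

In \eqref{eq:program}, $h$ is any function with $h(B)=0$ if and only if $B\in\Dags$, for example $\operatorname{tr}\exp(B\circ B)-p$. The quasi-minimax concave penalty is $\rho_{\lambda,\delta}(B)=\sum_{k,j}\rho_{\lambda,\delta}(|B_{kj}|)$, where
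\[
 \rho_{\lambda,\delta}(t)=\lambda\Big(t-\frac{t^2}{2\delta}\Big)\quad(0\le t<\delta),\qquad \rho_{\lambda,\delta}(t)=\theta:=\frac{\lambda\delta}2\quad(t\ge\delta).
\]
Thus $\theta$ is the price of an edge. The program places no bound on the weights or degrees of candidate graphs.

Only our tuning differs from DLA's. For identifiable bounded models we can take $\lambda\asymp\delta\asymp\sqrt{\Lambda/n}$, which keeps their $\lambda$ and divides their $\delta$ by $p^2$. For $B^*\in\Eq$, the \emph{oracle estimator} of $B^*$ is the minimizer of the unpenalized loss $\ell_n$ over matrices supported on $\supp B^*$.

\section{Statistical guarantees}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Assume (B1)--(B2), and let the tuning satisfy
\begin{equation}\label{eq:tuning}
 \frac\lambda\delta\ge CK^3,\qquad \frac{C\Lambda_N}{n}\le\theta\le c\min\Big\{\frac\gamma{s_0},\ \tau^2,\ \frac1{d^2K^4}\Big\}.
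\end{equation}
On an event $\Omega$ of probability at least $1-1/(np)$, global minimizers of \eqref{eq:program} exist, and every global minimizer $\widehat B$ is the oracle estimator of some $B^*\in\Eq$ with $\norm{B^*}_0\le2s_0$. Moreover,
\[
 \operatorname{sign}\widehat B=\operatorname{sign}B^*,\qquad
 \norm{\widehat B-B^*}_{\max}\le C\sqrt{\frac{\Lambda_N}n},\qquad
 \norm{\widehat B-B^*}_F^2\le\frac{Cs_0\Lambda}n .
\]
If $\theta\ge Cs_0\Lambda/n$, then $B^*\in\Eq_{\min}$. If $\Eq=\{B^0\}$, then $B^*=B^0$ for every tuning in \eqref{eq:tuning}, the minimizer is unique, and $\E[\norm{\widehat B-B^0}_F^2\mathbf 1_\Omega]\le Cs_0/n$.
\end{theorem}

Inserting Theorem~\ref{thm:ident} into \eqref{eq:tuning} gives guarantees with no condition on wrong orders.

\begin{corollary}\label{cor:rates}
Take $\theta=C\Lambda/n$ and $\lambda/\delta\ge CK^3$. With probability at least $1-1/(np)$, the unique global minimizer of \eqref{eq:program} is the oracle estimator of $B^0$ and has the same graph as $B^0$, provided that
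\begin{enumerate}
\item $n\ge C(s_0\beta^{-4}+\tau^{-2}+d^2K^4)\log(np)$, in the setting of Theorem~\ref{thm:ident}(a);
\item $n\ge Cs_0^2\nu^{-2}\log(np)$, in the logistic setting of Theorem~\ref{thm:ident}(b).
\end{enumerate}
\end{corollary}

The next result uses exactly the regularity and gap hypotheses of DLA.

\begin{corollary}\label{cor:dla}
Assume (A1)--(A2) of DLA and $g_{\rm gap}\ge g_*$ for a fixed $g_*>0$, and take $\lambda/\delta\ge CK^3$. The conclusions of Theorem~\ref{thm:main} hold, with $B^*\in\Eq_{\min}$, in each of the following cases.
\begin{enumerate}
\item The model is not binary, $\theta=C\Lambda/n$, and $n\ge C(s_0+\tau^{-2}+d^2K^4)\Lambda$.
\item The model is binary, $\Eq=\{B^0\}$, $\theta=C\Lambda/n$, and $n\ge C(p^2+\tau^{-2})\Lambda$.
\item The model is binary, $\theta=C(s_0+p)\Lambda/n$, and $n\ge C(s_0+p)(s_0+p+\tau^{-2})\Lambda$.
\end{enumerate}
\end{corollary}

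Each of these sample size conditions follows from \eqref{eq:dla}. In cases (a) and (b), $p^4$ falls to at most $p^2$ even for dense graphs, and the edge weights may be smaller by a factor $p^2$. The order $p^4$ remains only for binary models that are both dense and nonidentifiable. There the gain is in the signal strength and in the conclusion.

\subsection{A matching lower bound}

By a \emph{concave penalty} we mean $\rho(B)=\sum_{k,j}\rho(|B_{kj}|)$, where $\rho$ is concave and nondecreasing on $[0,\infty)$ and $\rho(0)=0$. This includes every $\rho_{\lambda,\delta}$ and the $\ell_0$, $\ell_1$ and SCAD penalties.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C,\nu_0>0$ with the following property. For $0<\nu\le\nu_0$, $m\ge8$ and $p\ge\max(10m,C)$, there is a logistic DAG on $p$ nodes with $s_0=7m+1$ edges, degrees at most $4$, $\norm{B^0}_{\max}\le2$ and margin $\nu$, such that if
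\[
 C\log p\le n\le c\,s_0^2\nu^{-2}\log p,
\]
then with probability at least $3/4$ there is no concave penalty $\rho$ for which a global minimizer of $\ell_n+\rho$ over $\Dags$ has the graph of $B^0$.
\end{theorem}

If $1/\nu$ is at most polynomial in $p$, this matches Corollary~\ref{cor:rates}(b) up to a constant factor. In particular, the term $\gamma/s_0$ in \eqref{eq:tuning} cannot be improved in general.

\subsection{Proof outline}

DLA bound the fluctuation of the loss at each node and add the bounds. We instead bound the joint likelihood ratio, paying one logarithm per edge.

\begin{lemma}[Likelihood bound]\label{lem:lik}
Assume (B1)--(B2), and let $\theta_0=C\Lambda/n$. With probability at least $1-3(np)^{-4}$, both statements below hold.
\begin{enumerate}
\item For every $B\in\Dags$ there is $B'$ with $\supp B'\subseteq\supp B$ and
\[\ell_n(B)-\ell_n(B^0)\ge2H^2(B')-\theta_0(\norm B_0+1).\]
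\item For every admissible $(j,b^*,S)$ and every $b\in\R^S$,
\[\ell_{j,n}(b)-\ell_{j,n}(b^*)\ge-\theta_0(\norm b_0+\norm{b^*}_0+1).\]
\end{enumerate}
\end{lemma}

The difficulty is that nothing bounds the coefficients in a wrong order, so a fixed net is not available. We describe each fitted column by a few observations. The proof combines sample compression \citep{lw,ashtiani}, the selection of constraints by Helly's theorem \citep{cc}, and the affinity argument of \citet{bc}.

The second ingredient is that a sufficiently concave penalty counts edges exactly. For least squares this is known; see \citet{soubies}.

\begin{lemma}[Edge counting]\label{lem:count}
Assume (B1), $\lambda/\delta\ge CK^3$ and $\theta\le cK^{-2}$. With probability at least $1-(np)^{-4}$, the functions $L_n$ and $L_n^0:=\ell_n+\theta\norm\cdot_0$ have the same global minimizers over $\Dags$.
\end{lemma}

The third is an oracle property in the spirit of \citet{zz}, proved using the self-concordance inequality of \citet{bach}.

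\begin{lemma}[Nodewise oracle property]\label{lem:node}
Assume (B1)--(B2) and \eqref{eq:tuning}, with the term $\gamma/s_0$ omitted. With probability at least $1-4(np)^{-4}$, the following holds for every admissible $(j,b^*,S)$, with $T=\supp b^*$. The loss $\ell_{j,n}$ has a unique minimizer $\widehat b$ on $\R^T$. This vector is the unique minimizer of $\ell_{j,n}+\theta\norm\cdot_0$ on $\R^S$, and
\[
 \norm{\widehat b-b^*}_\infty\le C\sqrt{\Lambda_N/n}\le\tau/2,\qquad
 \norm{\widehat b-b^*}_2^2\le C\min\big\{|T|\Lambda/n,\ \norm{\nabla_T\ell_{j,n}(b^*)}_2^2\big\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\Omega$ be the intersection of the events in the three lemmas. By Lemma~\ref{lem:count} it suffices to study $L_n^0$, and by \eqref{eq:tuning} we have $\theta\ge4\theta_0$. Take any $B\in\Dags$ with $L^0_n(B)\le L^0_n(B^0)$. Lemma~\ref{lem:lik}(a) gives
\[
 2H^2(B')+(\theta-\theta_0)\norm B_0\le\theta s_0+\theta_0 .
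\]
Consequently
\begin{equation}\label{eq:size}
 \norm B_0\le s_0+3s_0\theta_0/\theta\le2s_0,\qquad H^2(B')\le\theta s_0<\gamma .
\end{equation}
Let $B\sim\pi$. Then $B'\sim\pi$ and $\norm{B'}_0\le2s_0$, so $\pi$ is compatible. Let $B^*\in\Eq$ follow $\pi$. By Lemma~\ref{lem:node}, applied to each column, $B$ either is the oracle estimator of $B^*$ or has a strictly larger value of $L_n^0$.

Since $\Eq$ is finite, the minimum of $L_n^0$ is attained, and only at oracle estimators. Lemma~\ref{lem:node} gives the signs, so $\norm{B^*}_0=\norm{\widehat B}_0$ obeys \eqref{eq:size}. If $\theta>3s_0\theta_0$, this forces $\norm{B^*}_0=s_0$. The error bounds follow by summing over columns. For the last one, use $\E\norm{\nabla_T\ell_{j,n}(b^*)}_2^2\le C|T|/n$.
\end{proof}

\section{Discussion}

For sparse GLM-DAGs, the global minimizer of \eqref{eq:program} recovers the graph exactly at a sample size governed by the number of edges. In the logistic model that sample size is quadratic in the number of edges. The absence of intercepts is responsible for both sides of this result. It makes the logistic model identifiable, but only through a restriction that many weak edges can circumvent.

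Several questions remain open. Theorem~\ref{thm:lower} is a lower bound for penalized likelihood, not for all estimators. We do not know whether the linear dependence on $s_0$ is sharp for Poisson and binomial models, or whether $p^4$ is needed for dense nonidentifiable binary models. Like DLA, we do not show that a particular solver reaches the global minimum.

\appendix

\section{Proof of Theorem~\ref{thm:ident}}

Parents, children and descendants refer to $B^0$, and $\eta_j=X^\top B^0_{\cdot j}$. A set is \emph{ancestral} if it contains the parents of its members. Let $\pi$ be an order that $B^0$ does not follow, and let $B\sim\pi$ be arbitrary. In each part we prove a positive lower bound on $H^2(B)$. It follows that every compatible order is followed by $B^0$, and therefore $\Eq=\{B^0\}$.

\subsection{Responses with at least three values}

Let $j$ be the first node of $\pi$ with a parent outside its set $S$ of predecessors. Then $S$ is ancestral. Among the parents of $j$ outside $S$, let $k$ be the last in a true order, and put $b=B^0_{kj}$. Let $R$ be the set of nodes other than $k$ and its descendants. It contains $S$ and all other parents of $j$. Hence $k\to j$ is essential and $|b|\ge\beta$. Given $X_R$, the variable $\zeta=X^\top B_{\cdot j}$ is constant, and $\eta_j=a+bX_k$ with $a$ constant and $X_k\sim P_{\eta_k}$.

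We construct $\psi(y,\zeta)$, with $|\psi|\le C$, such that $\Psi(\eta,\zeta)=\int\psi(y,\zeta)P_\eta(dy)$ satisfies
\begin{equation}\label{eq:test}
 \Psi(\zeta,\zeta)=0,\qquad \E\Psi(\eta_j,\zeta)\ge cb^2 .
\end{equation}
The statistic $\psi(X_j,\zeta)$ has mean zero under $f_B$. Under $f_{B^0}$ it has mean $\E\Psi(\eta_j,\zeta)$, since $S$ contains no descendant of $j$. The total variation distance is at most $\sqrt2H(B)$, so \eqref{eq:test} gives $H^2(B)\ge c\beta^4$.

\emph{Bounded case.} For $Y\sim P_t$, let $r(t)=\Cov(Y^2,Y)/\Var(Y)$. This is the mean of $y+y'$ under the law proportional to $(y-y')^2e^{t(y+y')}q(dy)q(dy')$. Hence $|r|\le2C_0$, and $r'(t)$ is the variance of $y+y'$ under that law. This variance is positive because $q$ has at least three support points. Let $\psi(y,\zeta)$ be $y^2-r(\zeta)y$ minus its mean under $P_\zeta$. Differentiating in $\eta$ shows that
\[
 \Psi(\eta,\zeta)=\int_\zeta^\eta A''(t)\{r(t)-r(\zeta)\}\,dt\ge c(\eta-\bar\zeta)^2\qquad(|\eta|\le C_0),
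\]
where $\bar\zeta$ is the projection of $\zeta$ onto $[-C_0,C_0]$. Here we used that $r$ is increasing and that $A''$ and $r'$ are bounded below on this interval. Therefore $\E\Psi(\eta_j,\zeta)\ge c\,\E\Var(\eta_j\mid X_R)=cb^2\,\E A''(\eta_k)\ge cb^2$.

\emph{Poisson case.} With $z=e^\zeta$, take $\psi=(z^2\mathbf 1_{y=0}-2z\mathbf 1_{y=1}+2\cdot\mathbf 1_{y=2})/(1+z)^2$. For $\eta\le0$,
\[
 \Psi(\eta,\zeta)=\exp(-e^\eta)\frac{(e^\eta-z)^2}{(1+z)^2}\ge\frac{\{e^\eta-\min(z,1)\}^2}{4e}.
\]
The values $X_k=0$ and $X_k=1$ show that $\Var(e^{\eta_j}\mid X_R)\ge e^{-2}e^{2a+\eta_k}(1-e^b)^2$. By (B2),
\[
 \kappa\le\E[e^{\eta_j}X_k^2]\le2e^b\,\E e^{a+\eta_k}.
\]
Since $a,b,\eta_k\le0$, this gives $|b|\le\log(2/\kappa)$ and $\E e^{2a+\eta_k}\ge(\E e^{a+\eta_k})^2\ge\kappa^2/4$. So \eqref{eq:test} holds.

\emph{Gaussian case.} Take $\psi=2^{-1/2}-e^{-(y-\zeta)^2/2}$, so that $\Psi=2^{-1/2}\{1-e^{-(\eta-\zeta)^2/4}\}$. Given $X_R$, the variable $\eta_j-\zeta$ is Gaussian with variance $b^2\le C_0$. Thus $\E e^{-(\eta_j-\zeta)^2/4}\le(1+b^2/2)^{-1/2}$, which gives \eqref{eq:test}.

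To bound $g_{\rm gap}$, delete from $B^0$ an essential edge $k\to j$ of absolute weight $\beta$. The resulting matrix follows an order in which $j$ precedes $k$, and this order is incompatible. In all three cases $A''\le C$ between the old and new values of $\eta_j$. The loss therefore increases by at most $C\beta^2\E X_k^2\le C\beta^2$.

\subsection{The logistic model}

The moral graph, which joins each node to its parents, children and co-parents, has degree at most $D^2$. It can be properly colored with $D^2+1$ colors. Let $V$ be a subset of one color class. Given all variables outside $V$, those in $V$ are independent Bernoulli variables with means in $[c,1-c]$. Any vector $b$ has a set $V\subseteq\supp b$ of this kind with $\norm{b_V}_2^2\ge c\norm b_2^2$.

For a constant $a$, put $G=a-X^\top b$. Conditionally on the variables outside $V$, we have $\E G^2\ge c\norm b_2^2$ and $\E G^4\le C(\E G^2)^2$. The Paley--Zygmund inequality then gives
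\begin{equation}\label{eq:smallball}
 \E\big[\min\{(a-X^\top b)^2,1\}\ \big|\ X_l,\ l\notin\supp b\big]\ge c\min(\norm b_2^2,1).
\end{equation}

Let $j$ be the last node of $\pi$ with a child in its set $S$ of predecessors. Then $S\cup\{j\}$ is ancestral, so the true log-odds of $X_j$ given $X_S$ are
\[
 \phi=\eta_j+\sum_{k\in\mathrm{CH}(j)\cap S}\big\{B^0_{jk}X_k-A(\eta_k|_{X_j=1})+A(\eta_k|_{X_j=0})\big\}.
\]
We have $|\phi|\le C$. Let $\partial j$ be the set of moral neighbors of $j$. The event $\{X_{\partial j}=0\}$ has probability at least $c$. On it, $\phi$ equals the constant $a=-\sum_{k\in\mathrm{CH}(j)\cap S}A(B^0_{jk})$, and $|a|\ge\nu$.

Under $f_B$ the log-odds are $\zeta=X^\top B_{\cdot j}$. Consider the hybrid law that draws $X_S$ from the true marginal and then $X_j$ with log-odds $\zeta$. Marginalization does not increase the Hellinger distance. So the hybrid is within $H(B)$ of the law of $(X_S,X_j)$ under $f_B$, and within $2H(B)$ of its true law. Since $\phi$ is bounded,
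\[
 H^2(B)\ge c\,\E\{A'(\phi)-A'(\zeta)\}^2\ge c\,\E\min\{(\phi-\zeta)^2,1\}.
\]
Let $b$ be $B_{\cdot j}$ with its entries in $\partial j$ set to zero. On $\{X_{\partial j}=0\}$ we have $\phi-\zeta=a-X^\top b$. If $\norm b_1\le\nu/2$, this is at least $\nu/2$ in absolute value. Otherwise $\norm b_2^2\ge\nu^2/(4\norm b_0)$, and we apply \eqref{eq:smallball}. As $\nu\le C$, in both cases
\[
 H^2(B)\ge\frac{c\nu^2}{1+\norm{B_{\cdot j}}_0}.
\]
Hence $\Eq=\{B^0\}$ and $\gamma\ge c\nu^2/s_0$. Condition (B1)(a) holds because $|\eta_j|\le DC_0$. Then (B2) follows from \eqref{eq:smallball} with $a=0$ and $\norm b_2=1$. Finally, $|A(t)|\le|t|$ gives $\tau\ge\nu$.\qed

\section{Proofs of the lemmas}

We first record some consequences of (B1). In all three cases $|A'''|\le L_AA''$ for a constant $L_A\ge1$, so
\begin{equation}\label{eq:sc}
 e^{-L_A|u|}\le A''(\eta+u)/A''(\eta)\le e^{L_A|u|}.
\end{equation}
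Also $A''(X^\top B^0_{\cdot j})\le C$. Under (B2) the same bound holds for all $B\in\Eq$, since $\Eq=\{B^0\}$ in cases (b) and (c).

Let $A^*(y)=\sup_\eta\{-\varphi(y,\eta)\}$. Chernoff's bound gives $q(A^*>t)\le2e^{-t}$. In cases (a) and (b), $X_j$ has a bounded $q$-density, and in case (c), $A^*(y)=y^2/2$. So $\P(A^*(X_j)>t)\le Ce^{-ct}$ in every case. Since $|y|\le A^*(y)+C$, we have $\E X_j^4\le C$, and the event
\[
 \Omega_0=\{A^*(x_{ij})\le M\text{ and }|x_{ij}|\le CK\text{ for all }i,j\},\qquad M=C\Lambda,
\]
has probability at least $1-(np)^{-4}$.

\subsection{Proof of Lemma~\ref{lem:lik}}

\emph{Codes.} A code for column $j$ is a triple $\sigma=(W,I,(t_i)_{i\in I})$. Here $W\subseteq[p]\setminus\{j\}$, $I\subseteq[n]$, $|I|\le|W|$, and $t_i\in n^{-1}\mathbb Z\cap[-M,nM+1]$. Its size is $|W|$. Let $b_\sigma$ be the point of smallest Euclidean norm in the closed convex set
\[
 \{b\in\R^W:\ \varphi(x_{ij},x_i^\top b)\le t_i\text{ for all }i\in I\},
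\]
with $b_\sigma=0$ if the set is empty. Put
\[
 G_\sigma=\prod_{i\notin I}\exp\{-\varphi(x_{ij},x_i^\top b_\sigma)\}.
\]
The vector $b_\sigma$ depends only on the rows in $I$. Integrating first over the entries $x_{ij}$ with $i\notin I$ shows that, for fixed data columns in $W$, $G_\sigma$ is a probability density in the $j$th data column with respect to $q^{\otimes n}$.

\emph{Every vector has a good code.} We claim that on $\Omega_0$, every $b$ with $b_j=0$ has a code with $W\subseteq\supp b$ and
\begin{equation}\label{eq:code}
 -\log G_\sigma\le n\ell_{j,n}(b)+(M+1)\norm b_0 .
\end{equation}
If $\ell_{j,n}(b)\ge0$, use the empty code, for which $G_\sigma=1$. Otherwise $b\neq0$, and every $\varphi(x_{ij},x_i^\top b)$ lies in $[-M,nM]$. Round it up to $t_i\in n^{-1}\mathbb Z$. Let $W=\supp b$, and let $b'\in\R^W$ be the point of smallest norm satisfying all $n$ constraints $\varphi(x_{ij},x_i^\top b')\le t_i$.

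Helly's theorem states that if finitely many convex sets in $\R^k$ have empty intersection, then so does a subfamily of at most $k+1$. Apply it to the $n$ constraint sets and the open ball of radius $\norm{b'}_2$ about zero. The subfamily must contain the ball, because $b'$ satisfies all the constraints. Hence $b'=b_\sigma$ for a set $I$ of at most $|W|$ constraints. Rounding adds at most $1$ to the total loss, and omitting the terms in $I$ adds at most $M|W|$. This proves \eqref{eq:code}.

\emph{Part (a).} A joint code $\boldsymbol\sigma$ is a list of column codes whose sets $W_j$ are the parent sets of a DAG. There are at most $e^{C\Lambda s}$ joint codes of total size $s$, because each edge can be listed with at most one pair $(i,t_i)$. Let $B_{\boldsymbol\sigma}$ have columns $b_{\sigma_j}$, and put $G_{\boldsymbol\sigma}=\prod_jG_{\sigma_j}$. Integrating out the columns in reverse topological order shows that $G_{\boldsymbol\sigma}$ is a density for the whole data matrix.

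With $I=\bigcup_jI_j$, we have $|I|\le s$ and
\[
 G_{\boldsymbol\sigma}=G^I\prod_{i\notin I}f_{B_{\boldsymbol\sigma}}(x_i),
\]
where $G^I$ and $B_{\boldsymbol\sigma}$ depend only on the rows in $I$. Thus $G^I$ is a density for those rows. Write $F=\prod_if_{B^0}(x_i)$ and $F^I=\prod_{i\in I}f_{B^0}(x_i)$. Conditioning on the rows in $I$ gives
\[
 \E\Big[\sqrt{G_{\boldsymbol\sigma}/F}\,\{1-H^2(B_{\boldsymbol\sigma})\}^{-(n-|I|)}\Big]=\E\sqrt{G^I/F^I}\le1 .
\]
By Markov's inequality and a union bound, with probability at least $1-(np)^{-4}$ every joint code, of any size $s$, satisfies
\[
 \log(F/G_{\boldsymbol\sigma})\ge2(n-s)H^2(B_{\boldsymbol\sigma})-C\Lambda(s+1).
\]
Given $B$, choose its column codes by \eqref{eq:code} and take $B'=B_{\boldsymbol\sigma}$. The left side is at most $n\{\ell_n(B)-\ell_n(B^0)\}+(M+1)\norm B_0$. Since $s\le\norm B_0$ and $H^2\le1$, part (a) follows.

\emph{Part (b).} Suppose $(j,b^*,S)$ is admissible and $\sigma$ has $W\subseteq S$. Conditioning on the data columns in $S$ gives $\E[G_\sigma e^{n\ell_{j,n}(b^*)}]=1$. This random variable does not depend on $S$. There are at most $p^{k+1}$ pairs $(j,b^*)$ with $\norm{b^*}_0=k$, and at most $e^{C\Lambda s}$ codes of size $s$. So, with probability at least $1-(np)^{-4}$, all such pairs and codes satisfy
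\[
 \log G_\sigma+n\ell_{j,n}(b^*)\le C\Lambda(s+k+1).
\]
Combine this with \eqref{eq:code}.\qed

\subsection{Proof of Lemma~\ref{lem:count}}

Work on $\Omega_0$, and note that $\delta^2=2\theta\delta/\lambda\le K^{-2}$. Suppose a column $b$ has an entry with $0<|b_l|<\delta$. If its penalized loss is positive, replacing $b$ by zero is a strict improvement.

Otherwise $\ell_{j,n}(b)\le0$. Let $b_l$ vary between $0$ and $\delta\operatorname{sign}(b_l)$. We claim that the second derivative of $\ell_{j,n}$ on this segment is at most $CK^3$. This is immediate when $A''$ is bounded. In the Poisson case, $-\varphi(y,\eta-\log2)\le A^*(y)$ rearranges to
\[
 e^\eta/2\le\varphi(y,\eta)+A^*(y)+y\log2 .
\]
Hence $n^{-1}\sum_i\exp(x_i^\top b)\le CK$. Along the segment this average changes by a factor of at most $e^{CK\delta}\le C$, which proves the claim.

The penalty has second derivative $-\lambda/\delta$ on the segment, so the objective is strictly concave there, and an endpoint is strictly better. Repeating the argument removes all entries of size in $(0,\delta)$ without enlarging the support. On the resulting matrices $L_n=L_n^0$, while $L_n\le L_n^0$ everywhere. The two functions therefore have the same infimum and the same minimizers.\qed

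\subsection{Proof of Lemma~\ref{lem:node}}

Fix an admissible triple. Put $\eta_i=x_i^\top b^*$, $\xi=-\nabla\ell_{j,n}(b^*)$, $J=\nabla^2\ell_{j,n}(b^*)$ and $\norm w_J^2=w^\top Jw$. Let $\epsilon^2=10\Lambda_N/n$. By \eqref{eq:tuning}, we may assume that $dK^2\epsilon$ and $\epsilon^2/\theta$ are as small as needed, and that $\theta\ge4\theta_0$. We intersect all events below with $\Omega_0$ and the event of Lemma~\ref{lem:lik}.

\emph{Step 1: concentration.} Truncate the summands of $J$ on $\{\norm{x_i}_\infty\le CK\}$. They are then bounded by $CK^2$, and by Cauchy--Schwarz their means change by at most $C(np)^{-2}$. By Hoeffding's inequality, each entry of $J-\E J$ is at most $CK^2\epsilon$ in absolute value, except with probability $2e^{-n\epsilon^2}$. With (B2), these bounds give
\begin{equation}\label{eq:hess}
 J_{ll}\le C,\qquad J_{UU}\succeq(\kappa/2)I\quad\text{for all }U\subseteq S\text{ with }|U|\le3d .
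\end{equation}
We also claim that
\begin{equation}\label{eq:lin}
 |w^\top\xi|\le2\epsilon\norm w_J
\end{equation}
for each of the following vectors $w$, extended by zeros:
\[
 e_l\ \ (l\in S),\qquad J_{TT}^{-1}e_l\ \ (l\in T),\qquad e_l-J_{TT}^{-1}J_{Tl}\ \ (l\in S\setminus T),\qquad J_{TT}^{-1}x_{i,T}\ \ (i\le n).
\]
By \eqref{eq:hess}, the first three types have $\norm w_J\le C$, and the last has $\norm w_J\le CK\sqrt d$.

Each $w$ is supported on a set $U=T$ or $U=T\cup\{l\}$, and depends only on the data columns in $U$. Condition on these columns, and suppose that they obey the bounds in $\Omega_0$ and \eqref{eq:hess}. The $x_{ij}$ are then independent with laws $P_{\eta_i}$. For $w\ne0$ and $t=\pm\epsilon/\norm w_J$, the numbers $u_i=tx_i^\top w$ satisfy $|u_i|\le CK\sqrt d\,\epsilon\le1/L_A$. By \eqref{eq:sc},
\[
 \log\E e^{ntw^\top\xi}=\sum_i\{A(\eta_i+u_i)-A(\eta_i)-u_iA'(\eta_i)\}\le\sum_iA''(\eta_i)u_i^2=n\epsilon^2 .
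\]
So \eqref{eq:lin} fails with probability at most $2e^{-n\epsilon^2}$. Over all admissible triples, this step involves at most $N(p^2+3p+n)$ distinct events. Their total failure probability is at most $(np)^{-4}$.

\emph{Step 2: localization.} Choose $r=c/(K\sqrt d)$ so that $L_A|x_i^\top v|\le1$ whenever $\norm v_0\le3d$ and $\norm v_2\le r$. Let $T\subseteq U\subseteq S$ with $|U|\le3d$. On the ball of radius $r$ about $b^*$ in $\R^U$, the Hessian of $\ell_{j,n}$ is at least $e^{-1}J_{UU}\succeq(\kappa/6)I$. Since $\norm{\xi_U}_2\le C\sqrt d\,\epsilon$,
\begin{equation}\label{eq:local}
 \ell_{j,n}(b^*+v)-\ell_{j,n}(b^*)\ge\kappa r^2/24>d\theta\qquad(v\in\R^U,\ \norm v_2\ge r).
\end{equation}
This holds on the sphere by Taylor's theorem and outside it by convexity.

In particular, $\widehat b$ exists, is unique and lies in the ball. For $v=\widehat b-b^*$ we have $0\ge-\xi^\top v+\norm v_J^2/(2e)$, and so
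\[
 \norm v_2+\norm v_J\le C\norm{\xi_T}_2\le C\sqrt d\,\epsilon .
\]
Strong convexity and Lemma~\ref{lem:lik}(b) also give $\kappa\norm v_2^2/12\le\theta_0(2|T|+1)$. As $v=0$ when $T$ is empty, both Euclidean bounds follow.

\emph{Step 3: coordinatewise bounds.} Let $\bar u=\max_i|x_i^\top v|\le1/L_A$. For $|u|\le1/L_A$, \eqref{eq:sc} gives $|A'(\eta+u)-A'(\eta)-A''(\eta)u|\le L_AA''(\eta)u^2$. By Cauchy--Schwarz, every $w$ satisfies
\begin{equation}\label{eq:expand}
 |w^\top\nabla\ell_{j,n}(\widehat b)+w^\top\xi-w^\top Jv|\le L_A\bar u\norm v_J\norm w_J\le C\bar u\sqrt d\,\epsilon\norm w_J .
\end{equation}
The first term vanishes for $w\in\R^T$. Taking $w=J_{TT}^{-1}x_{i,T}$ and using \eqref{eq:lin} yields $\bar u\le CK\sqrt d\,\epsilon+CKd\epsilon\,\bar u$. Hence $\bar u\le CK\sqrt d\,\epsilon$, and the right side of \eqref{eq:expand} is at most $C\epsilon\norm w_J$.

For vectors of the second type, $w^\top Jv=v_l$. For those of the third type, $w^\top Jv=0$ and $w^\top\nabla\ell_{j,n}(\widehat b)=\nabla_l\ell_{j,n}(\widehat b)$. Therefore
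\[
 \norm v_\infty\le C\epsilon\le\tau/2,\qquad \norm{\nabla_S\ell_{j,n}(\widehat b)}_\infty\le C\epsilon .
\]

\emph{Step 4: comparison.} Let $b\in\R^S$ have an $\ell_0$-penalized loss no larger than that of $\widehat b$, and hence no larger than that of $b^*$. Put $W=\supp b$. Lemma~\ref{lem:lik}(b) gives $|W|\le(5d+1)/3\le2d$. By \eqref{eq:local} with $U=T\cup W$, the vector $b$ lies in the ball of Step 2. Expanding about $\widehat b$,
\begin{align*}
 \ell_{j,n}(b)-\ell_{j,n}(\widehat b)&\ge\sum_{l\in W\setminus T}\Big(\frac\kappa{12}b_l^2-C\epsilon|b_l|\Big)+\frac\kappa{12}\sum_{l\in T\setminus W}\widehat b_l^{\,2}\\
 &\ge-C\epsilon^2|W\setminus T|+\frac{\kappa\tau^2}{48}|T\setminus W| .
\end{align*}
The penalties differ by $\theta(|W\setminus T|-|T\setminus W|)$. Since $C\epsilon^2<\theta<\kappa\tau^2/48$, we must have $W=T$, and then $b=\widehat b$.\qed

\section{Proof of Corollary~\ref{cor:dla}}

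Remark~\ref{rem:assum} gives (B1)--(B2). In case (a), Theorem~\ref{thm:ident}(a) gives $\gamma\ge cg_*^2$, and Theorem~\ref{thm:main} applies.

In cases (b) and (c), the hypotheses of the three lemmas hold. Indeed $d\le C/\tau$, while $\Lambda_N\le2\Lambda$ in (b) and $\Lambda_N\le Cp\Lambda$ in (c). We also have $n\ge Cp^2\Lambda$ and $\theta s_0<g_*/2$. The proof of Theorem~\ref{thm:main} used $\gamma$ only to exclude incompatible orders, so it suffices to exclude them in another way.

The predictors $X^\top\widetilde B(\pi)_{\cdot j}$ are bounded on a product set, so $\norm{\widetilde B(\pi)_{\cdot j}}_1\le R_1$ for a constant $R_1$. The function $\varphi(y,\cdot)$ is Lipschitz and vanishes at zero. Symmetrization, the contraction inequality \citep[Theorem 4.12]{lt} and the bounded differences inequality give
\[
 e_n:=\max_j\sup_{\norm b_1\le R_1+1}|\ell_{j,n}(b)-\ell_j(b)|\le C\sqrt{\Lambda/n}
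\]
with probability at least $1-(np)^{-4}$.

Let $S$ be the set of predecessors of $j$ in $\pi$, and $\widetilde b=\widetilde B(\pi)_{\cdot j}$. For $v\in\R^S$ with $\norm v_1=1$, (A2) and \eqref{eq:sc} give
\[
 \ell_j(\widetilde b+v)-\ell_j(\widetilde b)\ge c\norm v_2^2\ge c/p>2e_n .
\]
By convexity, $\ell_{j,n}$ attains its minimum over $\R^S$ within $\ell_1$ distance one of $\widetilde b$. That minimum is therefore at least $\ell_j(\widetilde b)-e_n$. Summing over $j$, every $B$ that follows an incompatible order satisfies
\[
 \ell_n(B)-\ell_n(B^0)\ge g_*-2pe_n\ge g_*/2>\theta s_0,
\]
and so $L_n^0(B)>L_n^0(B^0)$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{A block that saves two edges when reversed}

We describe a binary node by its conditional odds, so edge weights are the logarithms of the bases below. A node $x$ with odds $o$ contributes the factor $o^x/\mu(o)$ to the density, where $\mu(o)=(1+o)/2=e^{A(\log o)}$. For binary $x,z$,
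\begin{equation}\label{eq:factor}
 \mu(2^xo^z)=\mu(2)^x\mu(o)^z\Delta(o)^{xz},\qquad \Delta(o)=\frac{2(1+2o)}{3(1+o)} .
\end{equation}
Put $\omega=e^\nu$ and $a=4\omega/3-1$, so that $\mu(2)\mu(a)=\omega$. Define $v,u,a'$ by
\begin{equation}\label{eq:params}
 v=\Delta(a),\qquad u=\Delta(v)/\Delta(a'),\qquad \mu(u)\mu(v)\mu(a)=\mu(a').
\end{equation}
The last equation reads
\[
 5+7a+(7+11a)\frac{1+a'}{1+2a'}=12(1+a').
\]
Its left side decreases in $a'$ and exceeds $12$ at $a'=0$. So there is a unique positive root, which is continuous in $\nu$. At $\nu=0$,
\begin{equation}\label{eq:values}
 a=\tfrac13,\qquad v=\tfrac56,\qquad a'=\tfrac{\sqrt{97}-4}{18}=0.3249\ldots,\qquad u=1.168\ldots
\end{equation}

A block has end nodes $Y,Y'$ and inner nodes $Z,U,V$. Consider two assignments of odds:
\[
\begin{array}{lllll}
 \text{forward, given }Y: & Z:\ \tilde a^{Y}, & U:\ 2^Yu^Z, & V:\ 2^Uv^Z, & Y':\ 2^Va^Z;\\[3pt]
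 \text{backward, given }Y': & Z:\ a^{Y'}, & V:\ 2^{Y'}, & U:\ 2^V, & Y:\ 2^U(a')^Z,
\end{array}
\]
where $\tilde a=a'\Delta(u)$. They use seven and five edges respectively. By \eqref{eq:factor} and \eqref{eq:params}, their conditional densities are $\Phi/\{\mu(2)\mu(\tilde a)\}^Y$ and $\Phi/\omega^{Y'}$, with the same function
\[
 \Phi=\frac{2^{YU+UV+VY'}\,(a')^{YZ}\,a^{ZY'}}{\mu(2)^{U+V}\,\mu(a')^Z\,\Delta(a')^{UZ}} .
\]
Summing $\Phi$ over all five variables in these two ways gives $1+\mu(2)\mu(\tilde a)=1+\omega$, so $\tilde a=a$. Consequently, drawing $Y$ with odds $\omega$ and running the block forward gives the same law as drawing $Y'$ with odds $\omega$ and running it backward. At $\nu=0$ the end nodes are fair coins, which shows that the condition $\nu>0$ cannot be dropped from Theorem~\ref{thm:ident}(b).

\subsection{The true graph and a competitor}

Let $R$ be a source, and give $Y_0$ the odds $w^R$, where $w=(3\omega-1)/(3-\omega)$. Then $Y_0$ has marginal odds $\omega$, and given $Y_0$, the node $R$ has odds $w^{Y_0}/\mu(w)$. For small $\nu$ we have $\nu\le\log\mu(w)\le2\nu$ and $0<\log w\le3\nu$. Join $Y_{t-1}$ to $Y_t$ by a forward block for $t=1,\dots,m$. Leave the remaining nodes isolated; there are at least $p/2$ of them. This defines $B^0$, with the stated edge count, degrees and weight bound.

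We check the margin. The children of $Y_t$, $t<m$, contribute $\log\mu(2)$ and $\log\mu(a)$, whose sum is $\nu$. The child of $R$ contributes at least $\nu$. At $\nu=0$, the children of each $Z$ contribute approximately $0.0807$, $-0.0870$ and $-0.4055$, and no nonempty subset of these has sum zero. Each $U$ and $V$ has a single child, which contributes $\log\mu(2)$. So the margin equals $\nu$ when $\nu_0$ is small.

The same distribution is obtained by starting at $Y_m$, running every block backward, and ending at $R$. This representation needs just two intercepts: $\iota=\nu$ at $Y_m$ and $\iota=-\log\mu(w)$ at $R$. Let $k=\lfloor m/4\rfloor$, and let $\overline W$ be twice the average of $k$ isolated nodes. Replace each intercept $\iota$ by $\iota\overline W$. The result is a matrix $B'\in\Dags$, with $2k$ additional edges of absolute weight at most $4\nu/k\le1/7$.

The variable $\overline W$ has mean $1$ and variance $1/k$, and is independent of the non-isolated nodes. Since $A''\le1/4$ and $|\partial_\eta\varphi|\le1$, the log-ratio $\log(f_{B^0}/f_{B'})$ has mean at most $\nu^2/k$ and absolute value at most $3\nu|\overline W-1|$. Therefore
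\begin{equation}\label{eq:cheap}
 \E|\ell_n(B')-\ell_n(B^0)|\le\frac{\nu^2}k+\frac{3\nu}{\sqrt{nk}}\le C\Big(\frac{\nu^2}m+\frac1n\Big).
\end{equation}

Let $\rho$ be any concave penalty, and put $\rho_*=\rho(1/7)$. The function $\rho$ is subadditive, and $\rho(t)/t$ is nonincreasing. By \eqref{eq:values}, for small $\nu_0$ all block weights exceed $1/7$ in absolute value, and $|\log a'|\le|\log a|+|\log u|$. Reversing one block thus saves
\[
 \rho(|\log a|)+\rho(|\log u|)+\rho(|\log v|)-\rho(|\log a'|)\ge\rho_* .
\]
It follows that
\begin{equation}\label{eq:save}
 \rho(B^0)-\rho(B')\ge(m-2k)\rho_*\ge m\rho_*/2 .
\end{equation}

\subsection{Failure of every penalty}

Let $\xi_j$ be the gradient of $\ell_{j,n}$ at $B^0_{\cdot j}$, restricted to the true parents. Fix an isolated node $l_0$, and for every other isolated node $l$ put $\chi_l=n^{-1}\sum_ix_{il_0}(x_{il}-1/2)$. With probability at least $3/4$, the following three statements hold.
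\begin{enumerate}[label=(\roman*)]
\item The empirical frequency of every configuration of at most three nodes is within $\nu_0/8$ of its probability.
\item $|\ell_n(B')-\ell_n(B^0)|+\sum_j\norm{\xi_j}_2^2\le C(\nu^2/m+m/n)$.
\item $\max_l\chi_l^2\ge c\log p/n$.
\end{enumerate}
Statement (i) follows from Hoeffding's inequality and $n\ge C\log p$. Statement (ii) follows from \eqref{eq:cheap} and Markov's inequality. For (iii), condition on column $l_0$, which has $n'\ge n/4$ ones under (i). The $n\chi_l$ are then independent centered binomial variables. The standard binomial tail estimate gives $\P(n\chi_l\ge t\sqrt{n'})\ge ce^{-Ct^2}$ for $0\le t\le\sqrt{n'}/8$. Take $t$ to be a small multiple of $\sqrt{\log p}$, so that this probability is at least $p^{-1/2}$, and use the $p/2-1$ or more independent trials.

None of these statements involves $\rho$. Suppose that they hold and that, for some concave penalty, a global minimizer $\widehat B$ has the true graph. In-degrees are at most two, and every parent configuration has probability bounded below. For small $\nu_0$, (i) and convexity therefore give $\norm{\xi_j}_2\le2\nu_0$ and
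\begin{equation}\label{eq:curv}
 \ell_{j,n}(B^0_{\cdot j}+z)-\ell_{j,n}(B^0_{\cdot j})\ge-\norm{\xi_j}_2\norm z_2+c\min(\norm z_2^2,\norm z_2)
\end{equation}
for all $z$ supported on the true parents. The constant $c$ here does not depend on $\nu_0$.

\emph{The penalty cannot be small.} Add to $\widehat B$ the edge $l_0\to l$ with weight $4\chi_l$, which is at most $1/7$ in absolute value by (i). The graph stays acyclic, and the loss falls by at least $2\chi_l^2$. By optimality and (iii),
\begin{equation}\label{eq:rholow}
 \rho_*\ge c\log p/n .
\end{equation}

\emph{The penalty cannot be large.} Let $z\ne0$ be the fitted weight of $R\to Y_0$. By (i), the loss of node $Y_0$ has slope at most $C\nu_0$ in absolute value at zero, and curvature at least $c$ on $[-1,1]$. Comparing $z$ with zero gives
\[
 \rho(|z|)+c\min(z^2,|z|)\le C\nu_0|z| .
\]
For small $\nu_0$ this implies $|z|\le1/7$. Hence $\rho_*\le\rho(|z|)/(7|z|)\le C\nu_0$.

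\emph{In the remaining range the competitor wins.} For $|b|\ge1/7$, concavity gives $\rho(|b+z|)\ge\rho(|b|)-7\rho_*|z|$. Combine this with \eqref{eq:curv} and the smallness of $\norm{\xi_j}_2$ and $\rho_*$. Each of the $4m$ block columns of $\widehat B$ then improves on the penalized loss of the true column by at most $C(\norm{\xi_j}_2^2+\rho_*^2)$. The column of $Y_0$ improves on it by at most $C\norm{\xi_j}_2^2+\rho_*$.

Since $\widehat B$ is at least as good as $B'$, \eqref{eq:save} and (ii) yield
\[
 m\rho_*/2\le\rho_*+Cm\rho_*^2+C(\nu^2/m+m/n).
\]
As $m\ge8$ and $\rho_*\le C\nu_0$, the first two terms on the right sum to at most $m\rho_*/4$ when $\nu_0$ is small. Thus $\rho_*\le C(\nu^2/m^2+1/n)$. For $p\ge C$, this and \eqref{eq:rholow} force $n\ge cm^2\nu^{-2}\log p$. That contradicts the upper bound on $n$ in the theorem, once its constant is small enough.\qed

\end{document}
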